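# Concerning the Convergence of Learning Vector Quantization toward the Bayes Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohonen's LVQ1 rule is usually justified by the idea that, given enough prototypes and a good initial codebook, it settles near the Bayes classifier. We show that this is false in general. We construct a single three-class problem on the line, with a density, bounded support and no label noise, on which all the prototypes go to infinity almost surely. This holds for every number of prototypes, every labelling, every initial position and every Robbins–Monro step sequence. The error can start arbitrarily close to zero, and it ends as close to chance level as we prescribe. Relabelling the prototypes during learning does not help. Moreover, mixing an arbitrarily small amount of this problem into any bounded problem on the line prevents the prototypes from staying near the original data. The results extend to unequal attraction and repulsion, under a condition which is sharp except at equality.

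## Keywords

Learning Vector Quantization, LVQ1, nearest prototype classifier, Bayes consistency, stochastic approximation

## 1 Introduction

In Learning Vector Quantization (Kohonen, 1990, 2001), a codebook of prototypes $w=(w_1,\dots,w_k)$ carries class labels $y_1,\dots,y_k$. A datum $x$ receives the label of its nearest prototype $i(x)$, called the winner. The aim is to make the error

$$\operatorname{err}=\mathbb P\big(y_{i(X)}\neq Y\big)\tag{1}$$

small. At time $t$, an example $(X_t,Y_t)$ is drawn, and only its winner $i$ moves:

$$w_i(t+1)=w_i(t)+\gamma_t\,s(y_i,Y_t)\,\big(X_t-w_i(t)\big).\tag{2}$$

In the basic rule, LVQ1, $s=1$ when the two labels agree and $s=-1$ otherwise.

A basic question about this rule is whether sufficiently many, well placed prototypes make it converge, with an error close to the Bayes error. Several results point toward a positive answer. Kohonen argues heuristically that the prototypes quantize a difference of class densities which vanishes on the Bayes borders. Baras and LaVigna (1991) prove, for two classes, local convergence toward an equilibrium which is assumed to be stable. They also add a relabelling by majority vote, and argue that the error then approaches the Bayes error. Biehl et al. (2007) find LVQ1 nearly optimal for two prototypes and two Gaussian classes in high dimension.

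The known failures leave the question open. Baras and LaVigna show that badly initialized prototypes may diverge, and the survey of Nova and Estévez (2014) accordingly lists a good initial state as a requirement. The divergence discussed by Sato and Yamada (1996) concerns another rule, LVQ2.1. It is also plain from (2) that data repel a prototype where its class has conditional probability below $1/2$. The lack of a majority class similarly defeats some multiclass support vector machines (Liu, 2007), but it requires label noise. We know of no earlier result which excludes all codebook sizes and all initial states.

Here we answer the question negatively for three or more classes, without any label noise. Our distribution is a sequence of smaller and smaller clusters, each of which repels every label when seen from outside. A finite codebook cannot occupy them all. The first unoccupied cluster dislodges the prototypes of the previous one, although that one is much heavier, so that no part of the codebook can stay in place.

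Section 2 sets the framework. Section 3 builds the distribution and two probabilistic tools. Section 4 states and proves the theorem, then extends it to contaminated problems. Section 5 examines the usual variants of the rule, and section 6 concludes.

## 2 Framework

The data are real and bounded, and there are $K$ classes. Ties between prototypes go to the lowest index. We allow

$$s(y,y')=A\ \text{ if } y=y',\qquad s(y,y')=-B\ \text{ otherwise},$$

with $A,B\in[0,1]$ such that

$$\rho:=\frac{B(K-1)-A}{K}>0.\tag{3}$$

LVQ1 is the case $A=B=1$, for which (3) means $K\ge3$.

The steps $\gamma_t>0$ are deterministic and satisfy the conditions of Robbins and Monro (1951):

$$\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty.\tag{4}$$

We put $\sigma_t^2=\sum_{n\ge t}\gamma_n^2$.

The examples are identically distributed, and $(X_t,Y_t)$ is independent of the past $\mathcal F_t$. The codebook $w(t)$ is $\mathcal F_t$-measurable. So are its labels, which **may change with time**. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$, and $x_\pm=\max(\pm x,0)$. "For large $t$" means after a finite random time.

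Let $V_i$ be the set of points won by prototype $i$. The *force* of a set $D$ on this prototype is

$$\mathbb E\big[s(y_i,Y)(X-w_i);\ X\in V_i\cap D\big].$$

Since $|s|\le1$, the absolute values of the forces of $D$ on all the prototypes add up to at most

$$\mathbb E\big[\operatorname{dist}(X,w);\ X\in D\big],\qquad \operatorname{dist}(x,w)=\min_i|x-w_i|.\tag{5}$$

Let $h_i(t)$ be the force of the whole line. Then

$$w(t+1)=w(t)+\gamma_th(t)+\xi_t,\qquad \mathbb E_t\xi_t=0.$$

We use the following classical fact.

**(M)** A series of martingale differences converges almost surely on the event where its conditional variances have a finite sum.

In particular, for $\mathcal F_t$-measurable vectors $g_t$, the series $\sum_t\langle g_t,\xi_t\rangle$ converges almost surely on the event where $|g_t|\,(1+\operatorname{dist}(0,w(t)))$ stays bounded.

## 3 Repelling clusters and one-way zones

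### 3.1 The family of clusters $I_j$

Fix $0<\varepsilon\le\rho/8$ and put

$$\mu=\frac{\rho}{10^4},\qquad \ell=\frac{\rho\mu}{100},\qquad \omega=\frac{\rho\ell}{4},\qquad a_j=\Big(-\frac1{10}\Big)^j,\qquad p_j=(1-\mu)\mu^j\quad(j\ge0).$$

Cut $(0,1]$ into the blocks $\big((1+\varepsilon)^{-n-1},(1+\varepsilon)^{-n}\big]$, $n\ge0$. Cut each block into $K$ equal intervals, labelled $1,\dots,K$.

Draw independently a uniform $T\in(0,1]$, a fair sign, and a level $N$ with $\mathbb P(N=j)=p_j$. Set

$$Z=\pm(1-T^2),\qquad X=a_N(1+\omega Z),\qquad Y=\text{the label of }T.$$

We denote the law of $(X,Y)$ by $\Pi$. The *cluster* $I_j$ is the interval of centre $a_j$ and half-width $\omega|a_j|$. The clusters are disjoint and lie in $[-1,2]$. The variable $X$ has a density and determines $Y$, so **the Bayes error is zero**.

**Lemma 1.** For every level $j$, class $y$, half-line $H$ and real $v$:

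(a) $\mathbb P(X\in I_j\cap H,\ Y=y)\le(1/K+\varepsilon)\,\mathbb P(X\in I_j\cap H)$.

(b) $\mathbb E[s(y,Y)(X-v);\,X\in I_j]=\rho p_j(v-a_j)$.

(c) If $|v-a_j|\ge\ell|a_j|$, then

$$\operatorname{sign}(v-a_j)\;\mathbb E[s(y,Y)(X-v);\,X\in I_j\cap H]\ \ge\ \frac\rho2\,|v-a_j|\;\mathbb P(X\in I_j\cap H).$$

(d) A segment of length $z\le\omega|a_j|$ at either end of $I_j$ has probability $\frac{p_j}2\sqrt{z/(\omega|a_j|)}$.

*Proof.* The difference $\mathbb P(T\le x,Y=y)-x/K$ vanishes at the ends of the blocks. Its absolute value is therefore at most the length of the block containing $x$, which is at most $\varepsilon x$. This proves (a), with a two-sided bound, when $H$ contains at most half of $I_j$. Taking complements gives the other case.

Item (b) follows from $\mathbb E\,s(y,Y)=-\rho$ and $\mathbb E[s(y,Y)Z]=0$.

For (c), item (a) shows that the mean of $s(y,Y)$ on $I_j\cap H$ is at most $-\rho+2\varepsilon\le-3\rho/4$. Write $X-v=(a_j-v)+(X-a_j)$, and use $|X-a_j|\le\omega|a_j|\le\rho|v-a_j|/4$.

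Item (d) follows from the definition of $Z$. ∎

A non-empty cell $V_i$ is an interval containing $w_i$. If $w_i\notin I_j$, the set $V_i\cap I_j$ thus has the form $I_j\cap H$. By (c), a cluster never attracts a prototype at distance at least $\ell|a_j|$ from its centre, whatever the label of that prototype.

### 3.2 One-way zones

The distance from a point to the codebook is not differentiable where several prototypes are tied. The next lemma handles this with an almost-supermartingale argument, in the manner of Robbins and Siegmund (1971).

Fix a point $a$, a non-empty set $G$ of indices, and $0<\alpha<\beta$. Put

$$D_t=\min_{i\in G}|w_i(t)-a|,\qquad o_i(t)=\operatorname{sign}(w_i(t)-a)\,h_i(t).$$

Thus $o_i$ is the force on $w_i$, counted away from $a$.

**Lemma 2.** Consider an event on which there are $c>0$ and $e_t\ge0$, with $\sum\gamma_te_t<\infty$, having the following property. For every large $t$ with $\alpha<D_t<\beta$, some $i\in G$ at distance $D_t$ from $a$ satisfies

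$$o_i(t)-\sum_{l\in G\setminus\{i\},\ |w_l(t)-a|<\beta}(o_l(t))_-\ \ge\ c-e_t.\tag{6}$$

Then, almost surely on this event, $\limsup D_t\le\alpha$ or $\liminf D_t\ge\beta$.

*Proof.* For a rational $\theta\in(\alpha,\beta)$, let

$$F_t=\sum_{i\in G}\big(\theta-|w_i(t)-a|\big)_+^2 .$$

We have $(\theta-D_t)_+^2\le F_t\le k(\theta-D_t)_+^2$.

One step moves the winner by at most $\gamma_t(D_t+C)$, where $C$ bounds $|X-a|$. For large $t$, the inequality $D_t\ge\beta$ therefore implies $F_t=F_{t+1}=0$.

The function $x\mapsto(\theta-|x-a|)_+^2-x^2$ is concave. When $\alpha<D_t<\beta$, this gives

$$F_{t+1}\le F_t+\langle\nabla F_t,\gamma_th(t)+\xi_t\rangle+\gamma_t^2(\beta+C)^2 .$$

By (6), $\langle\nabla F_t,h(t)\rangle\le-2(\theta-D_t)_+(c-e_t)$. Hence, for every large $t$ with $D_t>\alpha$,

$$F_{t+1}\le F_t-2c\gamma_t(\theta-D_t)_++\zeta_t .\tag{7}$$

Here $\zeta_t=0$ unless $\alpha<D_t<\beta$, and $\sum\zeta_t$ converges by (M). Almost surely, this holds for all rational $\theta$.

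Suppose $\limsup D_t>\alpha$, and take $\theta<\limsup D_t$. Choose a late time $t_0$ with $D_{t_0}\ge\theta$, such that all the sums $\zeta_{t_0}+\dots+\zeta_t$ are below $(\theta-\alpha)^2$. Since $F_{t_0}=0$, induction gives $F_t<(\theta-\alpha)^2$ and $D_t>\alpha$ for all $t\ge t_0$.

Now (7) holds at all large times, for every $\theta$. So $F_t$ converges and $\sum\gamma_t(\theta-D_t)_+<\infty$. Since $\sum\gamma_t=\infty$, the limit of $F_t$ is zero. Thus $\liminf D_t\ge\theta$, and we let $\theta$ tend to $\beta$. ∎

### 3.3 Approach of a prescribed limit

We shall have to exclude an unstable equilibrium. The theorems of Pemantle (1990) and of Brandière and Duflo (1996) require a smooth mean field, and ours is discontinuous where prototypes coincide. We borrow their idea of comparing the process with the remaining noise $\sigma_t$.

**Lemma 3.** Let $\tau\ge t_0$ be a stopping time and $\Phi_t$ an adapted process. Suppose that $\Phi_{t+1}-\Phi_t\ge\nu_t$ for $t_0\le t<\tau$, where the $\nu_t$ are martingale differences and $|\nu_t|\le C\gamma_t$ for a constant $C$. Then

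$$\limsup\Phi_t/\sigma_t\le0\quad\text{almost surely on }\mathcal A=\{\tau=\infty,\ \Phi_t\to0\}.$$

The inequality is strict if also $\mathbb E_t\nu_t^2\ge c\gamma_t^2$ for $t_0\le t<\tau$, with a constant $c>0$.

*Proof.* Put $\nu_t=0$ for $t\ge\tau$, and let $N_t=\sigma_t^{-1}\sum_{n\ge t}\nu_n$. We have $\mathbb E_tN_t=0$ and $\mathbb E_tN_t^2\le C^2$. Azuma's inequality bounds $\mathbb E_tN_t^4$ by a constant.

On $\mathcal A$ we have $N_t\le-\Phi_t/\sigma_t$. By Lévy's zero-one law, $\pi_t=\mathbb P_t(\mathcal A^c)$ tends to zero almost surely on $\mathcal A$. The first claim follows from

$$0=\mathbb E_tN_t\le-(1-\pi_t)\,\Phi_t/\sigma_t+C\sqrt{\pi_t}.$$

Under the additional hypothesis, $\mathbb E_tN_t^2\ge c(1-\pi_t)$. Hölder's inequality gives

$$\mathbb E_t(N_t)_+=\tfrac12\mathbb E_t|N_t|\ge\tfrac12(\mathbb E_tN_t^2)^{3/2}(\mathbb E_tN_t^4)^{-1/2},$$

which is eventually bounded away from zero on $\mathcal A$. But $\mathbb E_t(N_t)_+\le(\Phi_t/\sigma_t)_-+C\sqrt{\pi_t}$, whence the second claim. ∎

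## 4 Every codebook diverges

**Theorem 1.** Assume (3), and let the examples follow $\Pi$. For every $k\ge1$, every initial codebook, every choice of labels and every step sequence satisfying (4), almost surely

$$\min_i|w_i(t)|\longrightarrow\infty,\qquad\text{and}\qquad \operatorname{err}(t)\ge1-\frac1K-\varepsilon\ \text{ for large }t.$$

The first part says that no prototype remains near the data. The second says that the classifier ends within $\varepsilon$ of random guessing. The distribution $\Pi$ depends only on $K,A,B$ and $\varepsilon$.

### 4.1 Proof of the theorem

Call level $j$ *held* if

$$\limsup_t\operatorname{dist}(a_j,w(t))\le|a_j|/100.$$

Suppose the codebook does not diverge. We show that a held level is then followed by an empty zone (Proposition 1). The prototypes are expelled from the cluster of this level (Proposition 2), and must converge to a balance point beside it (Proposition 3). The last step shows that this has probability zero.

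The random levels and index sets below take finitely many values, so the lemmas can be applied to each value separately.

#### 4.1.1 Descent through the levels

**Proposition 1.** Almost surely, either $\min_i|w_i(t)|\to\infty$, or there is $J\ge0$ such that levels $0,\dots,J$ are held and

$$\liminf_t\operatorname{dist}(a_{J+1},w(t))\ge|a_J|.\tag{8}$$

*Proof.* If level $l$ is held, then for large $t$ every winner of a point of $I_l$ lies within $|a_l|/50$ of $a_l$. Such a prototype is at distance more than $10|a_j|$ from $a_j$, for every $j>l$.

Suppose all levels $l<j$ are held. We apply Lemma 2 to all the prototypes, with

$$a=a_j,\qquad\alpha=|a_j|/100,\qquad\beta=10|a_j|.$$

For $j=0$, any $\beta>\alpha$ may be used. For large $t$, the clusters $I_l$ with $l<j$ do not act on the prototypes which appear in (6).

When $D_t>\alpha$, the cluster $I_j$ attracts no prototype. One of the prototypes nearest to $a_j$ wins at least half of $I_j$. By Lemma 1(c), it receives an outward force of at least $\rho p_jD_t/4$.

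The deeper clusters have total mass at most $2\mu p_j$ and lie within $2|a_j|$ of $a_j$. By (5), their total absolute force is at most

$$2\mu p_j(D_t+2|a_j|)\le402\,\mu p_jD_t\le\rho p_jD_t/20.$$

So (6) holds with $c=\rho p_j\alpha/5$ and $e_t=0$.

For $j=0$, we conclude that the level is held or the codebook diverges. For $j\ge1$, the level is held or (8) holds with $J=j-1$. At most $k$ levels can be held, because the intervals $a_j\pm|a_j|/50$ are disjoint. ∎

#### 4.1.2 Expulsion from the cluster $I_J$

From now on we work on the second event of Proposition 1. We divide all coordinates by $a_J$, which leaves the rule (2) unchanged.

We call $I_J$ the *head*. It now has centre $1$ and half-width $\omega$, and we write $p=p_J$. We call the union of the deeper clusters the *tail*. It lies in $[-0.11,0.011]$ and has mass $q=p\mu/(1-\mu)$.

For large $t$, no prototype lies in $[-1,0.8]$, by (8). Moreover:

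- the winners of head points lie in $[0.98,1.02]$;
- the winners of tail points therefore lie in $[-1.24,1.02]$;
- the winners of the other clusters satisfy $|w_i|\ge9.8$.

The displacements tend to zero, and a prototype with $1.3<|w_i|<9$ no longer moves. Hence the sets

$$U=\{i:-2<w_i(t)<-1\},\qquad G=\{i:0.8<w_i(t)<2\}$$

are constant for large $t$. Together they win the head and the tail, and no other data.

Let $m_U(t)$ be the probability of the set won by $U$, which consists of tail points only. Lemma 1(c) gives

$$\sum_{i\in U}h_i\le-\rho\,m_U/3.\tag{9}$$

The sum $\sum_{i\in U}w_i(t)$ is bounded and its noise converges by (M). Therefore $\sum\gamma_tm_U(t)<\infty$.

Let $v_t=\min_{i\in G}w_i(t)$. A prototype located at $v_t$ wins the rest of the tail, which pushes it to the right with a force of at least

$$\rho\,(q-m_U)/3.\tag{10}$$

**Proposition 2.** Almost surely, $\limsup v_t\le1-4\ell$ and $\liminf\operatorname{dist}(1,w(t))\ge3\ell$.

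*Proof.* We apply Lemma 2 three times to the set $G$.

(i) Take $a=0$, $\alpha=1-4\ell$ and $\beta=3/2$, so that $D_t=v_t$. The head exerts no leftward force on the prototypes beyond $1+\ell$. When $v_t>\alpha$, its total absolute force on the others is at most $5\ell p\le\rho q/20$. By (10), condition (6) holds with $c=\rho q/4$ and $e_t=m_U(t)$. As level $J$ is held, $\liminf v_t\ge3/2$ is impossible. This proves the first claim.

(ii) Take $a=1$, $\alpha=\ell$ and $\beta=3\ell$. By (i), for large $t$ the prototypes within $3\ell$ of $1$ lie strictly to the right of $v_t$, so only the head acts on them. By Lemma 1(c), condition (6) holds with $c=\rho\ell p/4$ and $e_t=0$. This proves the second claim, unless $\limsup\operatorname{dist}(1,w(t))\le\ell$.

(iii) In that remaining case, (5) bounds the total absolute force of the head by $2\ell p$ for large $t$. The argument of (i) then applies with $\alpha=1/2$. Both alternatives of Lemma 2 contradict $0.8<v_t<1$. ∎

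#### 4.1.3 Convergence to a balance point

By Proposition 2, for large $t$ the set $G$ splits into two constant sets. The set $L$, which is not empty, has its prototypes in $(0.8,1-2\ell)$. The set $R$ has its prototypes in $(1+2\ell,2)$.

Let $m_R(t)$ be the probability of the set won by $R$, which consists of head points only. Lemma 1(c) gives

$$\sum_{i\in R}h_i\ge\rho\ell\,m_R,\tag{11}$$

and, as for $U$, we deduce $\sum\gamma_tm_R(t)<\infty$.

Let $\bar a$ be the mean of the tail and $b$ its left end. Define

$$x^*=\frac{p+q\bar a}{p+q}=1-\mu(1-\bar a),\qquad u^*=2b-x^*,\qquad r^*=2(1+\omega)-x^*.$$

The point $x^*$ is the centroid of the head and the tail together. A prototype at $u^*$ ties with $x^*$ at the left end of these data, and a prototype at $r^*$ does so at the right end.

**Proposition 3.** Almost surely, the prototypes of $L$ converge to $x^*$. Each prototype of $U$ converges to $u^*$ or eventually wins no data. The same holds for $R$ with $r^*$.

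*Proof.* Let $v$, $v'$ and $\bar v$ be the minimum, maximum and mean of the positions in $L$. Put

$$\Delta=v'-v,\qquad S=\sum_{i\in L}(w_i-x^*),\qquad W=\sum_{i\in L}(w_i-\bar v)^2.$$

We have $\Delta^2/2\le W\le k\Delta^2$.

Two forces act on $L$. By Lemma 1(b), the tail pushes a prototype at $v$ to the right with strength

$$\rho q(v-\bar a)-f_U,$$

and the head pushes a prototype at $v'$ to the left with strength

$$\rho p(1-v')-f_R.$$

The corrections come from the parts won by $U$ and $R$. By Lemma 1(c) and $|s|\le1$, they satisfy $0\le f_U\le2m_U$ and $0\le f_R\le2m_R$. With $\kappa=\rho(p+q)/|L|$, we obtain

$$\kappa S-2m_U-\Delta\ \le\ \sum_{i\in L}h_i\ \le\ \kappa S+2m_R+\Delta.\tag{12}$$

By Lemma 1(c) again, both strengths are at least $c_0-m_U-m_R$, where $c_0=\min(\rho q/3,\rho\ell p)$. We have $\partial W/\partial w_i=2(w_i-\bar v)$, and a prototype of $L$ moves by at most $2\gamma_t$. Hence

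$$W_{t+1}\le W_t-2\gamma_t\Delta_t(c_0-m_U-m_R)+\langle\nabla W_t,\xi_t\rangle+4\gamma_t^2.\tag{13}$$

By (M) and the summability of $\gamma_t(m_U+m_R)$, the sequence $W_t$ converges and $\sum\gamma_t\Delta_t<\infty$. Therefore $W_t\to0$.

Now (12) gives $S_{t+1}=(1+\kappa\gamma_t)S_t+\zeta_t$, with $\sum\zeta_t$ convergent. Suppose $\limsup|S_t|>2\eta>0$. Start at a late time where $|S_t|>2\eta$ and all the remaining partial sums of $\zeta$ are below $\eta$ in absolute value. Then $S_t$ keeps its sign and $|S_t|>\eta$ from then on, so $|S_t|\to\infty$ by (4). This is impossible, since $S_t$ is bounded. Thus $S_t\to0$, which proves the claim for $L$.

The prototypes of $U$ and $R$ converge, because their drifts are absolutely summable. A limit above $u^*$ in $U$ would keep $m_U$ bounded away from zero, contradicting $\sum\gamma_tm_U<\infty$. A prototype of $U$ with a limit below $u^*$ eventually wins no data. The argument for $R$ is symmetric. ∎

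#### 4.1.4 Last step of the proof

Remove from $U$ and $R$ the prototypes which eventually win no data. For a small $\eta_0>0$, let $\mathcal N$ be the set of codebooks such that:

- the prototypes of $U$, $L$ and $R$ are within $\eta_0$ of $u^*$, $x^*$ and $r^*$ respectively;
- together they win the head and the tail, and no other data.

For $\eta_0$ small enough, (9)–(13) hold at every codebook of $\mathcal N$, whatever the labels. Moreover, $m_U+m_R$ tends to zero uniformly on $\mathcal N$ as $\eta_0\to0$, and we may assume $m_U+m_R\le c_0/2$.

Fix $J,U,L,R$ and a large time $t_0$. Let $\tau$ be the first time $t\ge t_0$ with $w(t)\notin\mathcal N$. Let $\mathcal E$ be the event that $\tau=\infty$ and the three groups converge to $u^*,x^*,r^*$. By Propositions 1–3, countably many such events cover non-divergence, up to a null set. It remains to show that $\mathbb P(\mathcal E)=0$.

*Three supermartingales.* Write $dF=F_{t+1}-F_t$ for any process $F$, and put

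$$u=\sum_{i\in U}(w_i-u^*),\qquad r=\sum_{i\in R}(r^*-w_i),\qquad Q=W+4\sigma_t^2,\qquad \Psi=u+r+2Q.$$

All of these tend to zero on $\mathcal E$. For $t_0\le t<\tau$, inequalities (9), (11) and (13) give

$$\mathbb E_t\,du\le-\tfrac\rho3\gamma_tm_U,\qquad \mathbb E_t\,dr\le-\rho\ell\gamma_tm_R,\qquad \mathbb E_t\,dQ\le-c_0\gamma_t\Delta.\tag{14}$$

*Constraints imposed by the noise.* Let $M=\max(6/(\rho\ell),1/c_0)$, and define

$$\Phi^+=S_+-M(u+Q),\qquad \Phi^-=S_--M(r+Q).$$

By convexity, their increments are at least

$$\chi^+=\mathbf 1_{S>0}\,dS-M\,d(u+Q),\qquad \chi^-=-\mathbf 1_{S\le0}\,dS-M\,d(r+Q).$$

Before $\tau$, both variables are $O(\gamma_t)$, and both have a non-negative conditional mean by (12) and (14). So Lemma 3 applies to $\Phi^\pm$, with $\nu_t=\chi^\pm-\mathbb E_t\chi^\pm$.

Its strict version applies to $\Phi^++\Phi^-=|S|-M\Psi$. Indeed, $\chi^++\chi^-=\pm dS-M\,d\Psi$, with an $\mathcal F_t$-measurable sign. Consider an example of the tail won by $L$.

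- If its label agrees with that of the winner, then $dS\le0$.
- If its label disagrees, then $dS\ge0.7B\gamma_t$.

Each case has conditional probability at least $q/K-m_U$, and in both we have $d\Psi=O(\gamma_t(\eta_0+\gamma_t))$. For $\eta_0$ small and $t_0$ large, the conditional variance of $\chi^++\chi^-$ is thus at least a constant times $\gamma_t^2$.

Consequently, almost surely on $\mathcal E$, there is $\eta>0$ such that for large $t$

$$\Psi\ge\eta\sigma_t,\qquad S_+\le M(u+Q)+o(\sigma_t),\qquad S_-\le M(r+Q)+o(\sigma_t).\tag{15}$$

Put $\delta=\eta/(8k^2M)$. Call a time $t$ *wide* if $\Delta_t>\delta\sigma_t$, and *narrow* otherwise. We show that the steps have a finite sum over each kind of time.

*Wide times.* By (14) and concavity, before $\tau$,

$$\mathbb E_t\,d\sqrt Q\le-\frac{c_0\gamma_t\Delta}{2\sqrt Q}.$$

As $\sqrt Q\ge0$, the sum $\sum_{t_0\le t<\tau}\gamma_t\Delta_t/\sqrt{Q_t}$ is almost surely finite. At wide times, $Q\le(k+4/\delta^2)\Delta^2$. Hence $\sum_{t\text{ wide}}\gamma_t<\infty$.

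*Narrow times.* At such times, $Q=O(\sigma_t^2)=o(\Psi)$ and $\Delta\le\Psi/(8k^2M)$. Define

$$z=\Big(\max_{i\in U}w_i-u^*\Big)+(v-x^*),\qquad z'=\Big(r^*-\min_{i\in R}w_i\Big)-(v'-x^*),$$

with the value $-\infty$ if the group is empty. The group $U$ wins a segment of length $z_+/2$ at the left end of $I_{J+1}$. The group $R$ wins a segment of length $z'_+/2$ at the right end of $I_J$.

We claim that $\max(z,z')\ge\Psi/(8k^2M)$ at large narrow times. Suppose $S\ge0$; the other case is symmetric.

- If $u\ge\Psi/(4kM)$, then $z\ge u/k-\Delta\ge\Psi/(8k^2M)$.
- Otherwise, (15) gives $S\le\Psi/(4k)+o(\Psi)$, while $r=\Psi-u-2Q\ge3\Psi/4-o(\Psi)$. Then $z'\ge r/k-S-\Delta\ge3\Psi/(8k)-o(\Psi)$.

This proves the claim. By Lemma 1(d) and (14), there is a constant $c>0$ such that

$$\mathbb E_t\,d\Psi\le-c\gamma_t\sqrt\Psi$$

at large narrow times. At the other times, $\mathbb E_t\,d\Psi\le0$. Since $\Psi$ stays positive by (15), concavity gives, for large $t$,

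$$\sqrt{\Psi_{t+1}}\le\sqrt{\Psi_t}-\frac c2\,\gamma_t\,\mathbf 1_{t\text{ narrow}}+\frac{d\Psi-\mathbb E_t\,d\Psi}{2\sqrt{\Psi_t}}.$$

The last term, set to zero when $\Psi_t\le0$ or $t\ge\tau$, is a martingale difference. On $\mathcal E$, its conditional variance is $O(\gamma_t^2/\sigma_t)$ by (15). This is summable, because

$$\gamma_t^2/\sigma_t\le2(\sigma_t-\sigma_{t+1}).$$

By (M), we get $\sum_{t\text{ narrow}}\gamma_t<\infty$.

Together, the two sums contradict $\sum\gamma_t=\infty$. So $\mathbb P(\mathcal E)=0$, and the codebook diverges almost surely.

Once all the prototypes have left $[-1,2]$, at most two of them win data, and they share the data along two half-lines. By Lemma 1(a), the probability of a correct answer is then at most $1/K+\varepsilon$. ∎

### 4.2 A small contamination is enough

The same mechanism acts on data which have no special structure.

**Theorem 2.** Assume (3). Let $P$ be any distribution of labelled examples with $X$ in a bounded interval $I$, and let $0<\pi<1$. There is an affine image $\Pi'$ of $\Pi$, supported away from $I$, with the following property. Under $(1-\pi)P+\pi\Pi'$, for every $k$, initial codebook, choice of labels and step sequence satisfying (4), almost surely $I$ contains no prototype at infinitely many times.

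*Proof.* Put $\lambda=\rho\pi/100$. After an affine change of coordinates, we may assume $I\subset[-10-\lambda,-10+\lambda]$ and take $\Pi'=\Pi$.

Consider the event that $I$ contains a prototype at all large times. The winners of points of $I$ then lie within $3\lambda$ of $a_{-1}:=-10$. We may therefore treat $I$ as a held level $-1$. The proof of Proposition 1 yields $J\ge-1$ such that levels $-1,\dots,J$ are held and (8) holds.

Suppose $J\ge0$. Sections 4.1.2–4.1.4 use the levels before $J$ only through the location of their winners. They apply with the cluster masses multiplied by $\pi$, and show that this case has probability zero.

Suppose $J=-1$. The head is now $I$, and the tail has mass $q=\pi$. The derivation of (9) and (10) does not use the labels of the head, and remains valid. By (5), the total absolute force of the head is at most $\lambda<\rho q/20$. Item (iii) in the proof of Proposition 2 then gives a contradiction. ∎

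When $I$ contains no prototype, at most two cells meet it. Therefore

$$\limsup_t\operatorname{err}(t)\ge(1-\pi)\,e_1(P)\quad\text{almost surely},$$

where $e_1(P)$ is the infimum of the errors under $P$ of classifiers with a single threshold. For example, let $P$ consist of $K$ equiprobable classes on well-separated intervals. The mixture has Bayes error zero, while $e_1(P)=1-2/K$.

### 4.3 What these results imply

**Consequence 1.** LVQ1 run indefinitely is not Bayes consistent as the codebook grows, even without label noise. This remains true in $\mathbb R^d$ for codebooks initialized from the data: it suffices to place $\Pi$ on a line, which the prototypes then never leave.

**Consequence 2.** The failure is caused by learning. Under $\Pi$, almost every datum lies inside an interval of constant label. A codebook made of $k$ random examples, with their own labels, thus has an expected error tending to zero as $k\to\infty$. Rule (2) destroys this classifier with probability one.

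**Consequence 3.** Condition (3) is sharp for Theorem 1, except possibly at equality. Suppose $B(K-1)<A$. In any bounded problem, a most frequent class $y$ satisfies $\mathbb E\,s(y,Y)>0$. A single prototype with this label follows a stable linear Robbins–Monro recursion, and converges.

## 5 Consequences for the usual variants

### 5.1 Careful initialization

The initial codebook is often chosen among the examples, or computed by K-means or a self-organizing map. Both theorems hold from every state, and so cover all these choices. They also cover finitely many insertions or deletions of prototypes, since we may restart the rule at any deterministic time.

### 5.2 Relabelling

Every estimate in the proof holds for all labels. The theorems therefore apply when the labels are revised from the past examples, even infinitely often. In particular, the majority vote of Baras and LaVigna (1991) does not prevent divergence with three classes.

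### 5.3 Weighted repulsion

With $A=1$ and any fixed repulsion weight $0<B\le1$, the theorems hold as soon as $K>1+1/B$. If the repulsion exceeds the attraction by any amount, two classes suffice.

### 5.4 About some cases which are not covered

LVQ1 with two classes has $\rho=0$. The forces on the two labels are then opposite, so no cluster can repel both, and we do not settle its consistency. Nor do we cover rules which move two prototypes at once, such as LVQ2.1 and the generalized rule of Sato and Yamada (1996), or rules which keep a separate step for each prototype.

Our density is unbounded, and each class occupies infinitely many intervals. We give no bound on the time of divergence, and the results do not apply to a rule which is stopped early.

## 6 Conclusion

With three or more classes, neither a large codebook, nor a good initial state, nor the absence of label noise guarantees that LVQ1 converges. One fixed distribution sends every codebook to infinity, and an arbitrarily small proportion of it dislodges the prototypes from any other bounded problem on the line. A consistency theorem for LVQ1 must therefore restrict the distribution or limit the learning time.

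Two questions follow:

- Is LVQ1 with two classes consistent when its prototypes are initialized from the examples?
- Which stopping times, as functions of the codebook size, preserve the accuracy of a good initial codebook?
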